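# Rescaling the edge weights in the Distance Critical Node Problem: how many optimal solutions are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multiplying all edge weights by a common factor may change the optimal solution of the Distance Critical Node Problem. We ask how many solutions must be stored so that one of them is optimal for each factor, under unit pair weights and unit deletion costs. For twice continuously differentiable distance functions $f$, the worst case over trees with $n$ nodes obeys a trichotomy. One solution suffices for power laws, $\Theta(n^2)$ are needed for $f(d)=a+bd^{-\alpha}$ with $a,b,\alpha>0$, and every other function needs $2^{\Omega(n^{1/3})}$. The last bound becomes $2^{\Theta(n)}$ when $f$ is positive and tends to zero. Over paths, every non-constant distance function analytic on $[0,\infty)$ needs $n^{\Omega(\log n)}$ solutions, and we prove a matching bound $n^{O(\log n)}$ for $f(d)=p^d$. For this function, even an unweighted tree can need $2^{\Omega(n^{1/3})}$ solutions as $p$ varies.

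**Keywords:** Critical Node Problem, Distance function, Parametric optimisation, Scale invariance, Paths and trees.

## 1 Introduction

The Critical Node Problem (CNP) asks for a few nodes of a graph whose deletion leaves as few connected pairs as possible [2]. In the Distance Critical Node Problem (D-CNP) of Veremyev, Prokopyev and Pasiliao [13], each surviving pair is charged according to its distance. The model therefore involves a length scale, such as the range of a signal or the rate at which an infection fades. This scale is seldom known exactly.

We are given a graph $G=(V,E)$ with $n$ nodes, positive edge weights and a budget $K$. Pair weights and deletion costs equal 1 throughout, so $S\subseteq V$ is feasible when $|S|\le K$. A *distance function* is a non-negative, non-increasing function $f$ on $(0,\infty)$. We set $f(\infty)=0$, whatever the limit of $f$ may be. If all edge weights are multiplied by a *scale* $s>0$, the objective to be minimised is

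$$F_s(S)=\sum_{i<j,\ i,j\notin S} f(s\,d_{ij}), \tag{1}$$

where $d_{ij}$ is the distance in $G[V\setminus S]$ under the original weights.

The CNP with unit pair weights is polynomial over trees [5], and the case $f(d)=1/d$ over trees is studied in [7]. Aringhieri, Grosso, Hosteins and Scatamacchia [1] give dynamic programs for the D-CNP over special graphs and consider three classes of functions:

- *Class 1*: $f(d)=1$ for $d\le l$, and $0$ otherwise.
- *Class 2*: $f(d)=M-d$ for finite $d$, with $M$ large.
- *Class 3*: $f(d)=p^d$, with $0<p<1$.

In discussing whether edge weights can be taken integral, they observe that rescaling is harmless for $1/d$ but may alter the optimum for $p^d$. We ask for which functions it is harmless, and how many different optima it can produce for the others. For Class 3, rescaling replaces $p$ by $p^s$, so the question is how the critical nodes depend on the transmission probability.

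A *catalogue* of an instance is a family of feasible sets containing an optimal solution for every $s>0$. Let $N_f^{\rm tree}(n)$ be the maximum size of a smallest catalogue, over all trees with at most $n$ nodes, all edge weights and all budgets. Define $N_f^{\rm path}(n)$ likewise.

Such counts are classical in parametric optimisation. For shortest paths with weights affine in a parameter, the answer is $n^{\Theta(\log n)}$. The upper bound is due to Gusfield [8], and the lower bound to Carstensen [4] and, in simplified form, Mulmuley and Shah [10]. Gajjar and Radhakrishnan [6] extended the lower bound to planar graphs and grids. Parametric interdiction of matroids is treated in [9]. Closest to our kind of parameter, Balcan and Sharma [3] construct graph labelling instances whose solutions oscillate rapidly with the bandwidth of a Gaussian kernel, and Sharma [11] bounds the expected number of changes of a minimum cut with weights $e^{-sD_e}$ for random $D_e$. For critical nodes, Ugurlu [12] compares the best single deletions under different damage measures. We know of no earlier bound on catalogues for the D-CNP.

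Two features separate our setting from these works. The objective is determined by only $n-1$ edge weights, and we seek a classification of all smooth distance functions. Theorem 3 provides it: among $C^2$ functions, only the power laws are insensitive to the scale, and only power laws plus a constant have polynomial catalogues over trees.

Section 2 collects the functions with small catalogues. As a by-product, it gives a strongly polynomial algorithm for Class 2 over edge-weighted trees with unit costs, which answers a question from the conclusions of [1]. Section 3 deals with paths, Section 4 with trees, and Section 5 lists open questions.

## 2 Distance functions with small catalogues

Let $P(S)$ be the number of connected pairs in $G[V\setminus S]$. For Class 2 we use the expression $M-sd$ at all scales, which covers those where it is non-negative.

**Proposition 1:** On any graph, $f(d)=bd^{-\alpha}$ with $b,\alpha\ge0$ has a catalogue of size 1. The functions $a+bd^{-\alpha}$ with $a,b,\alpha>0$, and those of Classes 1 and 2, have catalogues of size at most $\binom n2+1$.

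*Proof.* Let $U(S)$ be the sum of $d_{ij}^{-\alpha}$ over the connected pairs. For $f(d)=a+bd^{-\alpha}$,

$$F_s(S)=aP(S)+bs^{-\alpha}U(S). \tag{2}$$

If $a=0$, a minimiser of $U$ is always optimal. Otherwise, keep one minimiser of $U$ for each value of $P$. For Class 2, keep for each value of $P$ a set maximising the sum of the finite distances.

For Class 1, the optimal value is non-increasing in $s$ and lies in $\{0,\dots,\binom n2\}$. On an interval where it is constant, an optimal set stays optimal as $s$ grows. The families of optimal sets on this interval are thus finite, non-empty and nested, so they have a common member. □

For Class 2 over trees, the running time obtained in [1] is $O(K^2n^5M^2)$. We can remove the dependence on $M$ by fixing the final size of each component in advance.

**Proposition 2:** Over trees with arbitrary edge weights, Class 2 is solvable at a given scale with $O(n^3K^2)$ arithmetic operations. A catalogue can be computed with $O(n^7K^2)$ operations.

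*Proof.* Root the tree. By Wiener's edge formula [14], a component with $N$ nodes costs $M\binom N2-s\sum_e w_ea_e(N-a_e)$, where $w_e$ is the weight of edge $e$ and $a_e$ counts the nodes of the component below $e$.

Consider a node $v$ together with the subtrees of the children processed so far, with $k$ deletions in all. Let $X_v(k)$ be the minimum cost when $v$ is deleted. Let $Y_v(N,a,k)$, for $1\le a\le N$, be the minimum cost when the component of $v$ has $a$ nodes so far and is charged $-s\sum_e w_ea_e(N-a_e)$. The optimum of the subtree is

$$C_v(k)=\min\Big\{X_v(k),\ \min_N\big(Y_v(N,N,k)+M\tbinom N2\big)\Big\}.$$

Initially $X_v(1)=Y_v(N,1,0)=0$, and the other entries are $\infty$. A child $u$ joined by an edge of weight $w$ is absorbed through

$$X'_v(k)=\min_{k'}\{X_v(k-k')+C_u(k')\},$$

$$Y'_v(N,a,k)=\min_{a',k'}\big\{Y_v(N,a,k-k')+X_u(k'),\ \ Y_v(N,a-a',k-k')+Y_u(N,a',k')-swa'(N-a')\big\}.$$

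The two terms correspond to deleting and keeping $u$. The optimal value is the least $C_v(k)$ with $k\le K$ at the root.

In a merge, the number of pairs $(a-a',a')$ is at most the product of the sizes of the two parts. These products sum to $O(n^2)$, which gives the first bound. An extra index counting the connected pairs in completed components costs a factor $O(n^4)$. It yields a best set for each value of $P$, which is the catalogue of Proposition 1. □

For the lower bounds, call a finite collection of scales *separated* if no set is optimal at two of them. Every catalogue then has at least one member per scale.

**Remark 1:** If $f$ is continuous, a set that is not optimal at a given scale remains so after a small change of the weights. Separation is therefore preserved when real weights are replaced by nearby rationals, whose common denominator can be absorbed into $s$. Hence all our lower bounds hold with integer edge weights.

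## 3 Rescaling the D-CNP over paths

On a path with equal edge weights, an even split is optimal at every scale. There may be many even splits, according to which segments receive an extra node. We show that an arbitrarily small perturbation of the weights breaks these ties in superpolynomially many ways.

### 3.1 A parametric problem on staircases

For even $T$, a *staircase* is a sequence $y_0=0,y_1,\dots,y_T=T/2$ with all increments in $\{0,1\}$. The next lemma adapts the three-copy recursion of [4, 10, 6] so that the objective has a special form that a path can reproduce.

**Lemma 1:** For every integer $R\ge1$ there are an even $T<9^R$ and reals $A_t,B_t,C_t$ with the following property. For each $\lambda\in\{0,\dots,3^{R^2}-1\}$, the function

$$Q_\lambda(y)=\sum_{t=1}^T\big(A_ty_t^2+B_ty_t+\lambda C_ty_t\big)$$

has a unique minimising staircase, and these staircases are pairwise distinct.

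*Proof.* Put $\beta=3^R$ and $\lambda_r=\beta^{R-r}\lfloor\lambda/\beta^{R-r}\rfloor$, so that $\lambda_0=0$ and $\lambda_R=\lambda$. Define binary words $\omega_r=\omega_r(\lambda)$ by taking $\omega_0$ empty and

$$\omega_{r+1}=\omega_r\;1^\delta0^{\beta-1-\delta}\;\omega_r\;0^\delta1^{\beta-1-\delta}\;\omega_r,\qquad \text{where } \delta=\frac{\lambda_{r+1}-\lambda_r}{u},\quad u=\beta^{R-r-1}.$$

The word $\omega_r$ has length $T_r=(\beta-1)(3^r-1)$, and half of its letters are ones. The word $\omega_R$ determines $\lambda$.

A *form* is a function of a binary word $x$, a starting height $z$ and $\lambda$, of the type

$$Q(x;z,\lambda)=\sum_t x_t\big(a_t+b_t\lambda+c_t(z+x_1+\dots+x_{t-1})\big).$$

Forms can be concatenated, each starting at the height where the previous one ends. We write $|x|$ for the number of ones in $x$.

*Claim.* For all $r\le R$, $D\in\mathbb R$ and $Y,\Gamma>0$, there are a form $Q$ of length $T_r$ and a function $g(\lambda)$ such that, for every $\lambda$ and every $|z|\le Y$, the quantity $Q(x;z,\lambda)-g(\lambda)-Dz\lambda_r$ equals $0$ if $x=\omega_r(\lambda)$ and is at least $\Gamma$ otherwise.

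The case $r=0$ is trivial. For the step to $r+1$, let $A$ and $\Gamma'$ be large numbers, to be chosen in this order. Apply the claim for $r$ three times, with $D-A$, $2A$ and $-A$ in place of $D$, with range $Y+T_{r+1}$ and with gap $\Gamma'$. This gives forms $Q_1,Q_2,Q_3$ and functions $g_1,g_2,g_3$.

Let $X$ and $X'$ be forms of length $\beta-1$. In $X$ take $a_t+b_t\lambda=A(tu-\frac12-\lambda)$ and $c_t=Du$. In $X'$ take the opposite $a_t,b_t$ and $c_t=0$. Let $Q$ be the concatenation $Q_1XQ_2X'Q_3$.

On a word $\omega_r\,x\,\omega_r\,x'\,\omega_r$, the three copies start at heights $z$, $z+T_r/2+|x|$ and $z+T_r+|x|+|x'|$. Hence $Q-g_1-g_2-g_3$ equals

$$Dz\lambda_r+A\sum_{t=1}^{\beta-1}(x_t-x'_t)\big(tu-\tfrac12-(\lambda-\lambda_r)\big)+Du\sum_{t=1}^{\beta-1}x_t\big(z+\tfrac{T_r}2+x_1+\dots+x_{t-1}\big).$$

The factor $tu-\frac12-(\lambda-\lambda_r)$ is at most $-\frac12$ for $t\le\delta$ and at least $\frac12$ for $t>\delta$. The last sum is bounded independently of $A$. For large $A$, the word $\omega_{r+1}$ therefore beats all other words of this shape by at least $\Gamma$. In its value, the coefficient of $z$ is $D(\lambda_r+u\delta)=D\lambda_{r+1}$, as required.

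There is a constant $C$, independent of $\Gamma'$, such that $Q-g_1-g_2-g_3$ is at most $C$ on $\omega_{r+1}$ and at least $\Gamma'-C$ on any word where one of the three copies differs from $\omega_r$. Taking $\Gamma'=\Gamma+2C$ proves the claim.

Finally, use the claim with $r=R$ and $z=0$. Substituting $x_t=y_t-y_{t-1}$ and $x_ty_{t-1}=(y_t^2-y_{t-1}^2-x_t)/2$ gives the stated expression. □

### 3.2 Analytic distance functions

**Theorem 1:** Let $f$ be a non-constant distance function that extends to a real-analytic function on an open interval containing $[0,\infty)$. Then $N_f^{\rm path}(n)\ge n^{\Omega(\log n)}$. The ratio between the largest and smallest edge weights can be taken arbitrarily close to 1.

*Proof.* By analyticity, $f$ is positive everywhere. Write $f(d)=\sum_j\varphi_jd^j$ near $0$. At least two coefficients with $j\ge1$ are non-zero, since otherwise $f$ would be constant or unbounded. Let $k<k'$ be the first two such indices.

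*The uniform path.* Take $T$ from Lemma 1, and put $H=T/2$ and $L=H+k'+2$. Consider the path with nodes $1,\dots,n$, where $n=T(L+1)+H-1$, with unit weights and $K=T-1$. A segment with $N$ nodes costs $\sum_{d=1}^{N-1}(N-d)f(sd)$. The second difference of this cost in $N$ is $f(sN)>0$.

At every scale, the optimal solutions are therefore exactly those leaving $T$ segments of $L$ or $L+1$ nodes. They correspond to the staircases $y$: the $t$-th deleted node is $t(L+1)+y_t$.

*The perturbation.* For $1\le t\le T$ and $0\le i\le k'$, give weight $1+\varepsilon u_{t,i}$ to the edge whose left end is $(t-1)(L+1)+H+1+i$. For every staircase, this edge lies in segment $t$ and splits it into parts of

$$n^-=H+1-y_{t-1}+i\qquad\text{and}\qquad n^+=k'+1+y_t-i$$

nodes. Let $g_j(N)=\sum_{d=1}^{N-1}(N-d)d^{j-1}$, a polynomial of degree $j+1$. Summing over the pairs that use each perturbed edge, we find that for small $s$ the derivative of $F_s$ with respect to $\varepsilon$ at $0$ is

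$$G_s(u,y)=\sum_{j\ge1}j\varphi_js^j\,\Psi_j(u,y),\qquad \Psi_j(u,y)=\sum_{t,i}u_{t,i}\big[g_j(n^-+n^+)-g_j(n^-)-g_j(n^+)\big]. \tag{3}$$

From now on we ignore terms independent of $y$. For $\nu\le k'$, let $u^{t,\nu}$ have entries $u_{t,i}=(-1)^{\nu-i}\binom\nu i$ for $i\le\nu$, and zeros elsewhere. It takes the $\nu$-th difference in $i$ of the bracket in (3). The term $g_j(n^-+n^+)=g_j(L+y_t-y_{t-1})$ disappears if $\nu\ge1$. If $\nu=0$, it is affine in $y_t-y_{t-1}\in\{0,1\}$. Each difference lowers the degree of the other two terms by one. Thus $\Psi_j(u^{t,\nu},y)$ is

- zero, if $\nu>j$;
- a non-zero multiple of $y_t\pm y_{t-1}$, if $\nu=j$;
- a non-zero multiple of $y_t^2\pm y_{t-1}^2$ plus a linear function of $y$, if $\nu=j-1$.

Since $y_0=0$, these systems are triangular in $t$. So there are a combination $u'$ of the vectors $u^{t,k-1},u^{t,k}$ and a combination $u''$ of the vectors $u^{t,k'}$ such that

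$$k\varphi_k\Psi_k(u',y)=\sum_t\big(A_ty_t^2+(B_t-C_t)y_t\big),\qquad k'\varphi_{k'}\Psi_{k'}(u'',y)=\sum_tC_ty_t,\qquad \Psi_k(u'',y)=0.$$

For $\delta>0$, set $u=u'+\delta^{k-k'}u''$ and $s_\lambda=\delta(1+\lambda)^{1/(k'-k)}$. By (3),

$$s_\lambda^{-k}\,G_{s_\lambda}(u,y)=Q_\lambda(y)+O(\delta).$$

There are finitely many $\lambda$ and $y$. Fix $\delta$ so small that each $G_{s_\lambda}(u,\cdot)$ has the same unique minimiser as $Q_\lambda$. At $\varepsilon=0$ the staircases are tied and all other feasible sets are strictly worse. For small $\varepsilon>0$, the minimiser of $Q_\lambda$ is therefore the unique optimum at scale $s_\lambda$. We obtain $3^{R^2}$ separated scales with $n=O(81^R)$ nodes. □

Theorem 1 applies, for example, to $p^d$, $e^{-d^2}$ and $1/(1+d)$.

### 3.3 Class 3: $f(d)=p^d$

**Theorem 2:** For Class 3, $N_f^{\rm path}(n)=n^{\Theta(\log n)}$. More precisely, every path instance with $K\ge1$ has a catalogue of size at most $(2n^5)^{1+\log_2K}$.

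*Proof.* The lower bound is Theorem 1. The upper bound follows Gusfield's halving argument [8, 6]. Deletions never increase the cost, so we may assume that $K\le n$ and that exactly $K$ nodes are deleted.

Let $b(k)$ be the least number such that, for every subpath and every prescribed number $k'\le k$ of deletions, $(0,\infty)$ splits into at most $b(k)$ intervals, each having a set optimal throughout. Then $b(0)=1$.

Fixing the $\lceil k'/2\rceil$-th deleted node leaves two independent subproblems with at most $\lfloor k/2\rfloor$ deletions each. Overlaying their subdivisions for all choices of that node gives at most $2n\,b(\lfloor k/2\rfloor)$ intervals. On each of them, the optimum is the best of at most $n$ fixed sets.

The difference of two costs is a linear combination of at most $\binom n2$ exponentials $p^{sd}$. By Rolle's theorem, it vanishes identically or has fewer than $\binom n2$ zeros. Each interval thus splits into at most $n^4$ pieces, and $b(k)\le2n^5\,b(\lfloor k/2\rfloor)$. □

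## 4 Rescaling the D-CNP over trees

**Theorem 3:** Let $f$ be a distance function that is twice continuously differentiable on $(0,\infty)$.

1. If $f(d)=bd^{-\alpha}$ with $b,\alpha\ge0$, then $N_f^{\rm tree}(n)=1$.
2. If $f(d)=a+bd^{-\alpha}$ with $a,b,\alpha>0$, then $N_f^{\rm tree}(n)=\Theta(n^2)$.
3. In all other cases, $N_f^{\rm tree}(n)\ge2^{\Omega(n^{1/3})}$. If in addition $f$ is positive and tends to $0$, then $N_f^{\rm tree}(n)=2^{\Theta(n)}$.

The implied constants may depend on $f$.

The upper bounds follow from Proposition 1 and the trivial bound $2^n$. The lower bounds are Propositions 3, 4 and 5 below. Let $\mathcal X_m$ be the set of vectors in $\{0,1\}^{2m}$ with $m$ ones. Each construction has solutions indexed by $\mathcal X_m$, on which the objective imitates $(\sum_i\xi_ix_i-\lambda)^2$, the familiar quadratic encoding of Subset Sum. The scale controls the target $\lambda$.

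### 4.1 Case $f(d)=a+bd^{-\alpha}$

**Proposition 3:** If $a,b,\alpha>0$, then $N_f^{\rm tree}(n)=\Omega(n^2)$.

*Proof.* Fix $R\ge2$ and put $m=3(R-1)$. Let $q_1,\dots,q_{2m}$ consist of $m$ copies of $2$ and three copies of each of $2^2,\dots,2^R$. Set $\xi_i=\binom{q_i}2$ and $Z(x)=\sum_i\xi_ix_i$. On $\mathcal X_m$, the values of $Z-m$ are the sums $\sum_{j=2}^Rn_j\big(\binom{2^j}2-1\big)$ with $0\le n_j\le3$. Each coefficient is at least four times the previous one, so $Z$ takes $4^{R-1}$ values.

Write $(2+z)^{-\alpha}=\gamma_0+\gamma_1z+\gamma_2z^2+O(z^3)$, where $\gamma_0,\gamma_2>0$. Join a root to nodes $u_1,\dots,u_{2m}$ by edges of weights $w_i=1+\varepsilon\xi_i$. Join $u_i$ to a node $v_i$ by an edge of weight $\delta$, and attach $q_i-1$ leaves to $v_i$. Choose the common weight of these leaf edges so that the sum of $d^{-\alpha}$ over the pairs formed by $v_i$ and its leaves equals

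$$t_i=w_i^{-\alpha}+\gamma_0(m-\tfrac12)+\varepsilon\gamma_1(m-1)\xi_i+\varepsilon^2\gamma_2(m-2)\xi_i^2.$$

This is possible because $t_i>0$ for small $\varepsilon$. The tree has $O(2^R)$ nodes. Put $K=2m$.

Consider first the sets containing one of $u_i,v_i$ for each $i$, and let $x_i=1$ if $v_i$ is the deleted one. Their costs do not depend on $\delta$. Up to terms independent of $x$,

$$P=\binom{|x|+1}2-Z(x),\qquad U=\sum_{i<j}x_ix_j(w_i+w_j)^{-\alpha}+\sum_ix_i(w_i^{-\alpha}-t_i).$$

Let $\lambda$ be a value of $Z$ on $\mathcal X_m$, and define $s_\lambda$ by $as_\lambda^\alpha/b=2\gamma_2\varepsilon^2\lambda$. By (2), at this scale we minimise $U+2\gamma_2\varepsilon^2\lambda P$. Up to a constant, this is $\frac{\gamma_0}2(|x|-m)^2+O(\varepsilon)$, so for small $\varepsilon$ every minimiser lies in $\mathcal X_m$. On $\mathcal X_m$ we have

$$\sum_{i<j}x_ix_j(\xi_i+\xi_j)=(m-1)Z,\qquad \sum_{i<j}x_ix_j(\xi_i+\xi_j)^2=Z^2+(m-2)\sum_ix_i\xi_i^2.$$

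The objective there is thus a constant plus $\gamma_2\varepsilon^2(Z-\lambda)^2+O(\varepsilon^3)$. For small $\varepsilon$, all minimisers satisfy $Z=\lambda$.

Any other feasible set leaves some edge $u_iv_i$ intact and costs at least $b(s_\lambda\delta)^{-\alpha}$. Choosing $\delta$ last, and small enough, excludes these sets. The $4^{R-1}$ scales $s_\lambda$ are then separated. □

### 4.2 A perturbation lemma

In this subsection and the next, $f$ falls under case 3 of Theorem 3.

**Lemma 2:** There are $d_1,d_2>0$ such that the vectors $(f'(d_k),\,d_kf''(d_k))$, $k=1,2$, are linearly independent.

*Proof.* Otherwise $Af'(d)+Bdf''(d)=0$ for all $d$, with $(A,B)\ne(0,0)$. Then either $f$ is constant, or $f'(d)=cd^\gamma$ with $c<0$. In the second case $f\ge0$ forces $\gamma<-1$, so $f(d)=a+bd^{-\alpha}$ with $a\ge0$ and $b,\alpha>0$. Both possibilities are excluded. □

A *tuner of span $d$* at a node $h$ has three nodes $z,g,z'$. The leaf $z$ is joined to $h$ with weight $2d/3$, and $h,g,z'$ is a path with two edges of weight $d/3$. *Turning* the tuner by $\eta$ adds $\eta$ to the weight of $hz$ and subtracts $\eta$ from that of $gz'$. Seen from any other node, $z$ and $z'$ start at equal distances and move in opposite directions.

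A *gadget* is a weighted tree $B$ with a *hub* $h$ that carries two tuners, of spans $d_1$ and $d_2$. It comes with two node sets $S^0$ and $S^1$ containing no tuner node, with $h\in S^0$ and $h\notin S^1$. Let $C$ be the component of $h$ in $B-S^1$, and put

$$J(D)=\sum_{u\in C}\sum_{v\in C}f(D+d_{uh}+d_{vh}).$$

This function is non-negative and non-increasing, and it is non-constant on every half-line on which $f$ is non-constant. It cannot be concave on such a half-line. Hence

$$J''>0\text{ somewhere in }(D_0,\infty)\text{ whenever }f\text{ is not constant on }(D_0,\infty). \tag{4}$$

Join the hubs of $2m$ copies of $B$ to a new root by edges of weight $W$, and set $K=m(|S^0|+|S^1|)$. For $x\in\mathcal X_m$, let $S_x$ be the solution that deletes $S^{x_i}$ in copy $i$. The instance is *balanced* if its optimal solutions at scale 1 are exactly the sets $S_x$.

**Lemma 3:** If the instance is balanced and $\kappa=J''(2W)>0$, then its edge weights can be changed so that each $S_x$, $x\in\mathcal X_m$, is the unique optimum at some scale.

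*Proof.* Given $\theta_i=(\theta_{i0},\theta_{i1},\theta_{i2})$, add $\theta_{i0}$ to the edge from the root to hub $i$, and turn the tuners of this hub by $\theta_{i1}$ and $\theta_{i2}$. The $4m$ pairs $\{g,z'\}$ are connected in every $S_x$. Let $\Phi_x(\theta,s)$ be $F_s(S_x)$ without these pairs. It is a $C^2$ function near $(0,1)$, and it does not depend on $\theta_i$ when $x_i=0$.

By permuting the copies, we see that $\Phi_x(0,s)$ is independent of $x$, and that

$$\nabla_{\theta_i}\Phi_x(0,s)=x_i\,\psi(s),\qquad \nabla^2_{\theta_i}\Phi_x(0,1)=x_i\,\mathbf A,$$

where the vector $\psi=(\psi_0,\psi_1,\psi_2)$ and the matrix $\mathbf A$ are independent of $i$ and $x$.

When a tuner is turned, the distance between $z$ and $z'$ is unchanged. For $v$ outside the tuner, the pairs $\{z,v\}$ and $\{z',v\}$ cancel to first order. Only $\{z,g\}$ remains, so

$$\psi_k(s)=sf'(sd_k),\qquad k=1,2.$$

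For $i\ne j$, the only terms that depend on both $\theta_i$ and $\theta_j$ come from pairs with one node in each copy. Their sum is an even function of each turn. With no turns and $s=1$, it equals $x_ix_jJ(2W+\theta_{i0}+\theta_{j0})$. So the mixed derivative in $\theta_{i0},\theta_{j0}$ at $(0,1)$ is $\kappa x_ix_j$, and all other mixed derivatives between $\theta_i$ and $\theta_j$ vanish.

By Lemma 2, the vectors $(\psi_k(1),\psi_k'(1))$, $k=1,2$, are independent. We can therefore choose $e=(1,e_1,e_2)$ and $e'\in\mathbb R^3$ with

$$\psi(1)\cdot e=0,\qquad \psi'(1)\cdot e=-\kappa,\qquad \psi(1)\cdot e'=\tfrac12(\kappa-e^{\mathsf T}\mathbf Ae).$$

Put $\xi_i=2^i$, $Z(x)=\sum_i\xi_ix_i$, $\theta_i=\varepsilon\xi_ie+\varepsilon^2\xi_i^2e'$ and $s=1+\varepsilon\lambda$. Taylor's formula at $(0,1)$ gives

$$\begin{aligned}\Phi_x(\theta,s)-\Phi_x(0,s)&=\kappa\varepsilon^2\Big(\tfrac12\sum_ix_i\xi_i^2+\sum_{i<j}x_ix_j\xi_i\xi_j-\lambda Z(x)\Big)+o(\varepsilon^2)\\&=\tfrac12\kappa\varepsilon^2\big((Z(x)-\lambda)^2-\lambda^2\big)+o(\varepsilon^2).\end{aligned}$$

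The map $Z$ is injective. Hence, for one sufficiently small $\varepsilon>0$, each $S_x$ beats every other $S_{x'}$ at scale $1+\varepsilon Z(x)$. The remaining feasible sets are strictly worse at $(\theta,s)=(0,1)$, and they stay so by continuity. □

### 4.3 Balanced instances

**Proposition 4:** If $f$ falls under case 3, is positive and tends to $0$, then $N_f^{\rm tree}(n)\ge2^{\Omega(n)}$.

*Proof.* Let $B$ consist of the hub, its tuners and $q$ leaves at distance 1 from the hub, with $S^0=\{h\}$ and $S^1=\emptyset$. Put $\bar f=f(\min\{1,d_1/3,d_2/3\})$. Fix $q$, independently of $m$, such that

$$\tbinom q2f(2)>2(q+7)\bar f+1. \tag{5}$$

Then $n=2m(q+7)+1$ and $K=m$. By (4), we can choose $W$ with $J''(2W)>0$ and $n^2f(W)<1$.

The pairs not contained in a single copy cost less than 1 in total. A node other than a hub lies on the paths of at most $2(q+7)$ pairs contained in a single copy. So restoring such a node adds at most the right side of (5). Every feasible set misses some copy entirely, and deleting the hub of that copy saves at least the left side of (5).

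An optimal set therefore consists of exactly $m$ hubs, and by symmetry all these sets are optimal. Lemma 3 gives $\binom{2m}m$ separated scales. □

When $f$ is nearly constant this construction fails, because deleting the root becomes too attractive. The next one keeps the component of the root small.

**Proposition 5:** For every $f$ under case 3, $N_f^{\rm tree}(n)\ge2^{\Omega(n^{1/3})}$.

*Proof.* Choose $\ell>0$ with $f(3\ell)>0$, and write $f_k=f(k\ell)$. The hub carries its tuners, one pendant leaf and $r$ *double stars*. A double star has a centre $u$ with $q$ leaves and a centre $u'$ with $q+1$ leaves, and is attached by the edges $hu$ and $uu'$. All gadget edges outside the tuners have weight $\ell$.

Let $S^0$ consist of $h$ and all centres $u'$, and let $S^1$ consist of all centres $u$. Then $K=m(2r+1)$. The component $C$ has eight nodes and does not depend on $m$, $q$ or $r$. By (4) we can fix $W$, also independent of them, with $J''(2W)>0$.

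A star with $q+1$ leaves costs $\sigma=(q+1)f_1+\binom{q+1}2f_2$. A star with $q$ leaves costs $\sigma-\Delta$, where $\Delta=f_1+qf_2$. Set

$$r=\Big\lceil\frac{\sigma+q^2f_3/2}{\Delta}\Big\rceil=\Theta(q),\qquad \mu=r\Delta=\sigma+\tfrac12q^2f_3+O(q).$$

A *block* is a double star together with its hub. Given $S$, the *charge* of a block is the cost of the pairs inside it, plus $\mu$ for each deleted node of its double star, plus $\Delta$ if its hub is deleted. Each hub lies in $r$ blocks, and no pair lies in two. Therefore

$$F_1(S)+\mu|S|=\sum\text{charges}+\mu\cdot\#\{\text{deleted nodes in no block}\}+E(S), \tag{6}$$

where $E(S)\ge0$ is the cost of the pairs not contained in a block. The charge depends on the deletions in the double star as follows.

- If only $u'$ is deleted, the charge is $\sigma+\mu$, whether or not the hub is deleted.
- If only $u$ is deleted, the charge is $\sigma+\mu$ when the hub survives, and $\sigma+\mu+\Delta$ otherwise.
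- If at least two nodes are deleted, the charge is at least $2\mu$.
- If nothing or a single leaf is deleted, the charge is at least $(q-1)(q-2)f_2+(q-1)^2f_3$.

In the last two cases, the charge exceeds $\sigma+\mu$ by at least $\frac12q^2f_3-O(q)$.

For $S_x$, all charges equal $\sigma+\mu$ and $|S_x|=K$. Moreover $E(S_x)=O(m^2)$, uniformly in $q$, because its pairs involve only the root and the $2m$ copies of $C$. Take $q$ to be a sufficiently large constant multiple of $m$.

An optimal $S$ satisfies $F_1(S)+\mu|S|\le F_1(S_x)+\mu K$. By (6), it consists of one centre of every double star and some hubs, necessarily at most $m$. There are exactly $m$ hubs, since deleting a further hub would strictly reduce the cost.

At a deleted hub, choosing $u'$ is better than choosing $u$, by $\Delta$. At a surviving hub, replacing $u'$ by $u$ preserves the cost inside the block and creates no other connected pair. It also removes the pair formed by $u$ and the pendant leaf, so it is strictly better. Thus $S=S_x$ for some $x$, and by symmetry the instance is balanced.

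The tree has $O(mrq)=O(m^3)$ nodes, and Lemma 3 gives $\binom{2m}m$ separated scales. □

This completes the proof of Theorem 3.

### 4.4 Class 3 with unit edge weights

The preceding constructions use finely adjusted weights. For Class 3, the shape of the tree can do the same work.

**Theorem 4:** For every large $m$ there is a tree with $O(m^3)$ nodes, unit edge weights and $2m$ distinguished nodes with the following property. For $f(d)=p^d$, $s=1$ and $K=m$, every set of $m$ distinguished nodes is the unique optimum for some $p\in[1/16,1/2]$.

*Proof.* Put $c=\lceil2\log_2m\rceil$ and $q=2^c$. Join a root to hubs $h_1,\dots,h_{2m}$ by paths of $c$ edges each. The root and the inner nodes of these paths form the *frame*. Depths are measured from the hubs.

A *switch of order* $k\ge4$ consists of two paths of $k$ nodes hanging from a hub, with one extra leaf at depth 2 and one at depth $k-2$. It is *closed* if the extra leaves are attached to the same path, and *open* otherwise. Gadget $i$ consists of $h_i$ and the following branches:

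- $q$ leaves;
- a hanging path of $c+2m$ nodes, with two extra *signal leaves* at depth $c+i$;
- for each $j=1,\dots,2m$, one switch of order $j+3$, closed if and only if $j=i$;
- for each $j=1,\dots,2m$, two switches of order $4c+2j$, open if and only if $j=i$.

Each branch has $O(m)$ nodes and each gadget has $O(m^2)$ nodes, so $n=O(m^3)$.

*Only hubs are deleted.* Let $p\in[1/16,1/2]$. Every node $u$ satisfies $\sum_vp^{d_{uv}}=O(m^2)$. Indeed, the frame and a nearest gadget have $O(m^2)$ nodes, and all other nodes contribute at most $n2^{-c}$.

A path through a node of a branch has an end in that branch. A path through a frame node has an end in the frame or joins two gadgets. Restoring a node other than a hub therefore adds at most $O(m^3\log m)+n^22^{-2c}=o(m^4)$. Deleting the hub of an untouched gadget saves at least $\binom q2p^2=\Omega(m^4)$. As in Proposition 4, every optimal set consists of $m$ hubs. Encode it by $x\in\mathcal X_m$, with $x_i=1$ if $h_i$ survives.

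*The cost of $x$.* We ignore terms independent of $x$, among them all pairs inside one branch. Without the signal leaves and with all switches closed, the tree is symmetric and all $x$ have the same cost.

Opening a switch of order $k$ changes no depth. With $\pi=p+\dots+p^k$, it raises the cost between its two branches by

$$(\pi+p^2)(\pi+p^{k-2})-\pi(\pi+p^2+p^{k-2})=p^k,$$

provided that its hub survives. Since $|x|=m$, the switches contribute $\sum_ix_i(2p^{4c+2i}-p^{i+3})$.

Pairs of signal leaves in different gadgets contribute $4\sum_{i<j}x_ix_jp^{4c+i+j}$. The other pairs involving a signal leaf contribute $2\Theta(p)\sum_ix_ip^{c+i}$. Here $\Theta(p)$ is the sum of $p^{d_{h_iv}}$ over the nodes $v$ in the component of a surviving hub $h_i$, leaving out all signal leaves and the branch that carries those of $h_i$. Apart from signal leaves, all gadgets have the same number of nodes at each depth. Hence $\Theta(p)$ is independent of $i$ and $x$. Clearly $qp\le\Theta(p)\le n$.

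Adding these contributions and completing the square, the cost is

$$2p^{4c}\big(Z_x(p)-\tau(p)\big)^2,\qquad\text{where}\quad Z_x(p)=\sum_ix_ip^i,\quad \tau(p)=\frac{p^3-2p^c\,\Theta(p)}{4p^{4c}}.$$

*Varying $p$.* On $[1/16,1/2]$ we have $0<Z_x(p)<1$. At $p=1/2$ we have $2p^c\Theta(p)\ge1$, so $\tau<0$. At $p=1/16$ we have $2p^c\Theta(p)\le2n/q^4=o(1)$, so $\tau>1$ for large $m$. For each $x$ there is thus a $p$ in the interval with $\tau(p)=Z_x(p)$. Since $p\le1/2$, different vectors have different values $Z_x(p)$, and $x$ is the unique optimum there. □

Table 1 summarises the results.

| Distance function | Graphs | Worst-case catalogue size |
|---|---|---|
| $bd^{-\alpha}$ | all | $1$ |
| Classes 1 and 2 | all | $O(n^2)$ |
| $a+bd^{-\alpha}$, with $a,b,\alpha>0$ | trees, or all | $\Theta(n^2)$ |
| any other $C^2$ function | trees | at least $2^{\Omega(n^{1/3})}$ |
| the same, positive and tending to 0 (e.g. Class 3) | trees | $2^{\Theta(n)}$ |
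| non-constant, analytic on $[0,\infty)$ | paths | at least $n^{\Omega(\log n)}$ |
| Class 3 | paths | $n^{\Theta(\log n)}$ |
| Class 3 | unweighted trees | at least $2^{\Omega(n^{1/3})}$ |

Table 1: Catalogue sizes for the D-CNP with unit pair weights and deletion costs.

## 5 Conclusions

We have classified the $C^2$ distance functions by the effect of a change of length unit on the critical nodes. Power laws are unaffected, power laws plus a positive constant need quadratically many solutions in the worst case, and all others need superpolynomially many on trees. For Class 3, no algorithm can list an optimal solution for every $p$ in polynomial time, because the list itself can be too long. This holds even over paths, where a single value of $p$ takes $O(n^4)$ arithmetic operations [1].

The lower bounds concern exact optimality, and the cost differences behind them are very small. For continuous $f$, a set that is optimal at one scale stays within a factor $1+\varepsilon$ of the optimum as $s$ grows, until the optimal value has dropped by that factor. Approximate catalogues are therefore short on any range of scales where the optimal value varies by a polynomial factor.

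Three questions remain open. We do not know whether the exponent $1/3$ in Proposition 5 or in Theorem 4 can be improved. We do not know whether every function under case 3 of Theorem 3 is already superpolynomial over paths. Finally, Class 1 shows that the trichotomy fails for discontinuous functions, and it would be interesting to know whether continuity alone suffices.
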